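\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newcommand{\bbb}{\mathbb}
\newcommand{\1}{\mathbf{1}}
\def\qed{\rule{.08in}{.08in}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Maximal Algebraic Connectivity and Minimal Laplacian Energy\\ at Large Non-Integer Average Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the maximal algebraic connectivity of simple graphs with $n$ vertices and $m$ edges, as $n\to\infty$ and $2m/n$ tends to any real number $d$ above an absolute constant. The maximum is determined up to $O(d^{-5/2})$, and its limit is found exactly at $2k$ non-integer values of $d$ in each interval $(k,k+1)$ with $k$ large. Graphs of minimal Laplacian energy attain the maximum to the same accuracy. Conversely, in every maximizer all but an $O(d^{-2})$ fraction of the vertices have degree $\lfloor d\rfloor$ or $\lfloor d\rfloor+1$, and one of these two classes is nearly an independent set.
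\end{abstract}

\section{Introduction}

Consensus dynamics underlie much of distributed control and computation. In the basic model, agents at the vertices of a simple graph $\bbb G$ evolve by $\dot x=-Lx$, where the Laplacian $L$ is the degree matrix minus the adjacency matrix. The speed of agreement is governed by the second smallest eigenvalue of $L$, the algebraic connectivity $a(\bbb G)$ \cite{Fiedler,OM}.

A designer with a limited number of links therefore faces the following question: {\em Which graphs with $n$ vertices and $m$ edges have the largest algebraic connectivity, and how large is it?} Answers are known for special pairs $(n,m)$ \cite{Ogiwara,Kol15}, most recently for $m=2n-4$ \cite{ZLRL,CWZ,CJKR}. The general problem is open and is approached by heuristics \cite{ZGL}.

Lu and Liu \cite{LuLiu} proposed to minimize the following quantity instead.

\begin{definition}
The Laplacian energy of a graph is the sum of the squares of its Laplacian eigenvalues.
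\end{definition}

They proved that, for given $n$ and $m$, the minimizers are exactly the almost regular graphs, those whose degrees differ by at most one. They also observed that for $n\le7$ the graphs of maximal algebraic connectivity usually have minimal energy, with exceptions mainly among sparse graphs.

We examine this proposal in the sparse regime $2m/n\to d$. For integer $d$, the best $d$-regular graphs have algebraic connectivity $d-2\sqrt{d-1}+o(1)$ \cite{Nilli,Friedman}. For other $d$, one must decide both which degrees to use and how to arrange them. Bounds in terms of the average degree are known for adjacency eigenvalues \cite{Hoory} and for the ratio of extreme Laplacian eigenvalues \cite{ST}. Kolokolnikov \cite{Kol22} computed the algebraic connectivity of several random models with two degrees, and two-degree graphs also arise in a recent bound on the adjacency spectral radius \cite{BEH}. None of these works identifies the optimum in the question above.

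In this paper, $d$ is any real number above an absolute constant, which we do not compute. We first give a function $\Lambda(d)$ that describes the maximal algebraic connectivity up to $O(d^{-5/2})+o(1)$, and is its exact limit on a set of values of $d$ with gaps smaller than $1/d$ (cf. Section~\ref{sec:value}). We next prove the upper bound and describe the graphs that approach it (cf. Section~\ref{sec:structure}). We then construct minimal Laplacian energy graphs that give the lower bound (cf. Section~\ref{sec:design}). Thus, to the stated accuracy, nothing is lost by restricting attention to minimal energy graphs, provided the two degrees are arranged correctly.

\section{Maximal Algebraic Connectivity}\label{sec:value}

Let $a_{\max}(n,m)$ be the largest algebraic connectivity of a simple graph with $n$ vertices and $m$ edges. Let $a_E(n,m)$ be the largest among those of minimal Laplacian energy. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to $n\to\infty$ with $d$ fixed.

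Put $k=\lfloor d\rfloor$. Let $(p,q)=(k+1,k)$ if $d\le \frac{2k(k+1)}{2k+1}$, and $(p,q)=(k,k+1)$ otherwise. Define
\[
\theta=|d-q|,\qquad \tau=1-\theta,\qquad j=\frac{\theta p}{\tau}\in[0,q],
\]
and let $\rho$ be the distance from $j$ to the nearest integer. In an almost regular graph of average degree $d$, a fraction $\theta\le\frac12+O(1/d)$ of the vertices have degree $p$. If no two of them are adjacent, a vertex of degree $q$ has on average $j$ neighbors of degree $p$.

For $t>0$, let $\psi(t)$ be the positive root of $\psi^2+\psi=t$. For $y,y'>0$, set
\[
g(y,y')=y\,\psi\Big(\frac1{yy'}\Big)=\frac{2}{y'+\sqrt{y'^2+4y'/y}}.
\]
The equation for $\psi$ gives
\begin{equation}\label{eq:g}
1/g(y,y')=y'+g(y',y).
\end{equation}
Finally, define
\begin{align}
F_q(y,y')&=q-y-(q-j)g(y,y)-j\,g(y,y'),\notag\\
F_p(y,y')&=p-y'-p\,g(y',y),\notag\\
\Lambda=\Lambda(d)&=\sup_{y,y'>0}\min\{F_q(y,y'),F_p(y,y')\}.\label{eq:Lambda}
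\end{align}
Expressions of this type come from Aomoto's equations for Green functions on trees \cite{Aomoto} and the associated variational formulas for spectral edges \cite{Lehner,GVK}. Those formulas evaluate a given tree. The task here is to optimize over all graphs.

\begin{theorem}\label{th:main}
There is an absolute constant $d_0$ such that, for every real $d\ge d_0$, if $n\to\infty$ and $2m/n\to d$, then
\begin{align*}
\Lambda(d)-C\rho\, d^{-5/2}&\le\liminf a_E(n,m)\\
&\le\limsup a_{\max}(n,m)\\
&\le\Lambda(d)-c\rho\, d^{-5/2}.
\end{align*}
Moreover,
\begin{equation}\label{eq:expansion}
\Lambda(d)=d-2\sqrt{d-1}-\frac{\theta\big[(1-\theta)^3+O(d^{-1/2})\big]}{\sqrt d}.
\end{equation}
\end{theorem}

In particular, the value $d-2\sqrt{d-1}$ cannot be approached at any large non-integer $d$, and $\Lambda(d)$ can be approached if and only if $j$ is an integer.

\begin{corollary}\label{cor:exact}
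Let $k\ge d_0$ be an integer, and let $d$ be one of the $2k$ numbers $p(q+j)/(p+j)$ with $\{p,q\}=\{k,k+1\}$ and $j\in\{1,\ldots,k\}$. If $2m/n\to d$, then $a_{\max}(n,m)$ and $a_E(n,m)$ both converge to $\Lambda(d)$.
\end{corollary}

For example, $d=\frac{2k(k+1)}{2k+1}$ corresponds to $j=q$, that is, to bipartite graphs with degree $k$ on one side and $k+1$ on the other. For $\alpha<k$, the inequalities $F_q,F_p\ge\alpha$ can then be met exactly when
\[
(q-\alpha)(p-\alpha)\ge\min_{\psi>0}\frac{(1+q\psi)(1+p\psi)}{\psi(1+\psi)}.
\]
The minimum is $(\sqrt k+\sqrt{k-1})^2$, so the limit equals
\[
k+\tfrac12-\sqrt{\tfrac14+\big(\sqrt k+\sqrt{k-1}\big)^2}.
\]

Some lower bound on $d$ is necessary. The graph $K_{7,n-7}$ has algebraic connectivity $7$, while almost regular graphs with as many edges have at most $14-2\sqrt{13}+o(1)<6.8$ \cite{Nilli}.

The main tool for Theorem~\ref{th:main} is an inequality that will be summed over the edges of an arbitrary graph. Put $\beta=\sqrt{d-1}$. A {\em state} is a pair $s=(r,y)$, where $r$ is an integer with $|r-d|\le4\beta$ and $0<y\le7\beta$. A pair of degrees is {\em proper} if it is $(q,q)$, $(q,p)$ or $(p,q)$. Given weights $w(s)$, define
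\begin{align}
\phi(s)&=\frac{r-d-w(s)(r-\Lambda-y)}{r},\label{eq:phi}\\
R(s,s')&=\phi(s)+\phi(s')+w(s)g(y,y')+w(s')g(y',y).\notag
\end{align}

\begin{lemma}\label{lm:dual}
For all sufficiently large $d$, \eqref{eq:expansion} holds and $\Lambda$ is left-continuous at $d$. There are $y_q,y_p=\beta+O(1)$ with $|y_p-y_q|\ge\frac13$ and
\begin{equation}\label{eq:tight}
F_q(y_q,y_p)=F_p(y_q,y_p)=\Lambda.
\end{equation}
There are also weights $w(s)=1+O(1/\beta)$ such that, for all states $s,s'$,
\begin{equation}\label{eq:dual}
\beta^3R\ge
\begin{cases}
c[(y-y_r)^2+(y'-y_{r'})^2],&(r,r')\text{ proper},\\
c,&\text{otherwise}.
\end{cases}
\end{equation}
\end{lemma}

{\bf Proof of Lemma \ref{lm:dual}:}
Let $h=1/\beta$ and $\sigma=p-q$. Describe a state by $\delta=r-d$ and $f=y-\beta+h$. The degrees $q$ and $p$ have $\delta=-\sigma\theta$ and $\delta=\sigma\tau$, respectively. We seek weights $w=(\beta+\omega)/(\beta-1)$ with $\omega$ bounded. Until Step 5, replace $\Lambda$ in \eqref{eq:phi} by $\alpha=d-2\beta-hV$, where $V$ is to be found.

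{\bf Step 1: Expansion.} Regard $\delta,f,\omega$, their primed versions, and $V$ as free variables in a bounded set. With $Y=hy=1+hf-h^2$,
\begin{align}
g(y,y')&=\frac{2h}{Y'+\sqrt{Y'^2+4h^2Y'/Y}}\notag\\
&=h-h^2f'+h^3f'^2+O(h^4).\label{eq:gexp}
\end{align}
Put $S(s,s')=r-\alpha-y-rg(y,y')$, so that
\[
R=\frac{\delta-wS(s,s')}{r}+\frac{\delta'-w'S(s',s)}{r'}.
\]
Since $r=h^{-2}+1+\delta$,
\begin{align*}
S&=\delta-f+f'+h(V-\delta-f'^2)+O(h^2),\\
\delta-wS&=(1+h)(f-f')\\
&\quad+h[f'^2-V+\omega(f-f'-\delta)]+O(h^2).
\end{align*}
As $1/r=h^2+O(h^4)$, the leading terms cancel in $R$. Thus $\beta^3R=Q+O(h)$, where
\[
Q=f^2+f'^2+(\omega-\omega')(f-f')-\omega\delta-\omega'\delta'-2V.
\]
The functions $g$, $S$ and $\beta^3R$ are analytic near $h=0$, so these expansions may be differentiated. Negating all of $\delta,f,\omega,\delta',f',\omega'$ preserves $Q$ and negates the leading term of $S$. We therefore display calculations at $h=0$ only for $\sigma=1$.

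{\bf Step 2: The parameters.} For $r\in\{q,p\}$, take $\omega=\kappa_r+\mu f$. Let $s_r=(r,y_r)$, where $y_r=\beta-h+f_r$. We choose $f_q,f_p,\mu,\kappa_q,\kappa_p,V$ so that $S(s_p,s_q)=0$, and so that $\beta^3R$ and its gradient in $(f,f')$ vanish at $(s_q,s_q)$ and $(s_q,s_p)$. By symmetry at $(s_q,s_q)$, these are six equations.

At $h=0$, the equation for $S$, the gradient equation at $(s_q,s_q)$, and the sum of the gradient equations at $(s_q,s_p)$ read
\[
f_p-f_q=\tau,\quad 2f_q+\mu\theta=0,\quad 2f_q+2f_p+\mu(\theta-\tau)=0.
\]
This linear system has determinant $\pm2$. The remaining equations are $\partial_{f'}Q(s_q,s_p)=0$ and $Q(s_q,s_q)=Q(s_q,s_p)=0$. They are linear in $(\kappa_q,\kappa_p,V)$, with coefficient rows $(-1,1,0)$, $(2\theta,0,-2)$ and $(\theta-\tau,0,-2)$, of determinant $2$. Hence the Jacobian is nonsingular at the solution
\begin{equation}\label{eq:sol}
\begin{gathered}
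f_q=-\theta\tau,\quad f_p=\tau^2,\quad \mu=2\tau,\\
\kappa_q=\tau^2,\quad\kappa_p=-3\tau^2,\quad V=\theta\tau^3.
\end{gathered}
\end{equation}
Treat $h$ and $\theta\in[0,\frac23]$ as independent parameters. By the implicit function theorem and compactness, \eqref{eq:sol} extends to a solution analytic in $(h,\theta)$ for all small $h$. In particular, $|y_p-y_q|=\tau+O(h)\ge\frac13$ for large $d$.

We complete the definition of the weights by
\[
\omega=\begin{cases}
\kappa_r+\mu\bar f,& r\in\{q,p\},\\
\sigma/4,&\sigma(r-q)<0,\\
-\sigma,&\sigma(r-p)>0.
\end{cases}
\]
Here $\bar f$ is the point of $[-T,T]$ nearest to $f$, and $T\ge3$ is an absolute constant chosen in the next step.

{\bf Step 3: Positivity at $h=0$.} Let $\theta\in[0,\frac12]$, and first ignore the truncation of $f$. We have $V<\frac18$. For $r\notin\{q,p\}$, we have $-\omega\delta\ge\frac{1+\theta}4$ if $\omega=\frac14$, and $-\omega\delta\ge\frac32$ if $\omega=-1$. All minima below are over $(f,f')$.

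{\em Case 1: $r,r'\in\{q,p\}$.} The quadratic part of $Q$ is $f^2+f'^2+2\tau(f-f')^2$. For a proper pair, Step 2 shows that the minimum is $0$, attained only at $(f_r,f_{r'})$. For $r=r'=p$, the minimum is $4\tau^3$, attained at $f=f'=\tau^2$.

{\em Case 2: $r,r'\notin\{q,p\}$.} The minimum is $-\frac12(\omega-\omega')^2-\omega\delta-\omega'\delta'-2V$. It exceeds $\frac14$ if $\omega=\omega'$, and exceeds $\frac74-\frac{25}{32}-\frac14>0$ otherwise.

{\em Case 3: $r\notin\{q,p\}$ and $r'\in\{q,p\}$.} With $z=f-f'$,
\begin{align*}
Q={}&z^2+2\theta zf'+2f'^2+(\omega-\kappa_{r'})z-2\tau\delta'f'\\
&-\omega\delta-\kappa_{r'}\delta'-2V.
\end{align*}
Minimizing over $f'$ and then $z$ gives, for $r'=q$ and $r'=p$ respectively,
\begin{align*}
Q_q&=-\omega\delta-\frac{(\omega-\tau^2-\theta^2\tau)^2}{4-2\theta^2}-\theta\tau^2\Big(1-\frac{3\theta}2\Big),\\
Q_p&=-\omega\delta-\frac{(\omega+(3+\theta)\tau^2)^2}{4-2\theta^2}+\frac{\tau^3(5-3\theta)}2.
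\end{align*}
If $\omega=-1$, both are at least $\frac32-\frac87-\frac18>0$. Let $\omega=\frac14$. Since $\frac14\le\tau^2+\theta^2\tau\le\tau$, the square in $Q_q$ is at most $(\frac34-\theta)^2\le\frac9{16}-\theta$. Therefore
\[
Q_q\ge\tfrac5{56}+\tfrac\theta2-\theta\tau\ge\tfrac5{56}-\tfrac1{16}>0.
\]
Expanding $Q_p$ gives
\begin{align*}
(4-2\theta^2)Q_p&\ge\tfrac7{16}-\tfrac52\theta+11\theta^2-7\theta^3\\
&\quad-9\theta^4+12\theta^5-4\theta^6\\
&\ge\tfrac7{16}-\tfrac52\theta+5\theta^2>0.
\end{align*}

Now restore the truncation. We have $(\bar f-\bar f')(f-f')\ge0$ and $2\tau\bar f(f-f')\ge-\frac12f'^2$. Hence
\[
Q\ge\tfrac12(f^2+f'^2)-C(1+|f|+|f'|),
\]
with $C$ independent of $T$. Fix $T$ so that the right side is at least $1$ whenever $\max\{|f|,|f'|\}\ge T$. Then $Q>0$ except at the zeros found in Case 1.

{\bf Step 4: Positivity for small $h$.} For an arbitrary state, the numerator of $\phi$ is $-h(1+\omega)\delta-w(\beta-f)+O(h)$, and $\beta^2/r=1-h^2\delta+O(h^2)$. Consequently,
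\begin{align}
\beta^3\phi(s)&=-\omega\delta-w\beta(\beta-f)+O(1+|f|),\notag\\
\phi(s)&\ge-2h-O(h^2).\label{eq:philow}
\end{align}

Suppose $y\le y'$ and $y<\beta/10$. Then $g(y',y)\ge1/(y+1)\ge9h$, so $\beta^3R\ge4\beta^2\ge c(1+f^2+f'^2)$.

Suppose instead that $y,y'\ge\beta/10$. Then $g(y',y)=1/(\beta+f)+O(h^3)$. Since $\beta+f\le8\beta$,
\[
\beta^3g(y',y)\ge\beta(\beta-f)+f^2/8-O(1).
\]
In $\beta^3R$, the terms containing $\beta(\beta-f)$ and $\beta(\beta-f')$ sum to $\beta(w-w')(f-f')=O(|f|+|f'|)$. Also, $-\omega\delta\ge|\delta|/4-O(1)$. Thus
\[
\beta^3R\ge\frac{|\delta|+|\delta'|}4+\frac{f^2+f'^2}{16}-O(1+|f|+|f'|).
\]

These two estimates prove \eqref{eq:dual} whenever one of $|\delta|,|\delta'|,|f|,|f'|$ exceeds a suitable absolute constant. On the remaining bounded set, $\beta^3R=Q+O(h)$ uniformly. For a proper pair, $\beta^3R$ has zero value and gradient at $(f_r,f_{r'})$, and its Hessian is at least $I$ within distance $1$ of that point. This gives \eqref{eq:dual} there. Everywhere else in the bounded set, $Q\ge c$ by Step 3, compactness, and $\theta\le\frac12+O(h^2)$. So \eqref{eq:dual} holds for all states.

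{\bf Step 5: Identifying $\alpha$.} For states $s=(q,y)$ and $s'=(p,y')$, the relation $j\tau=\theta p$ gives
\begin{multline}\label{eq:two}
\tfrac{q-j}2R(s,s)+jR(s,s')\\
=-w(s)(F_q-\alpha)-\tfrac jp\,w(s')(F_p-\alpha).
\end{multline}
At $(s_q,s_p)$ the left side vanishes, and $F_p-\alpha=S(s_p,s_q)=0$. Hence $F_q=\alpha$ there as well. If some $y,y'$ had $F_q,F_p>\alpha$, then $y,y'\le7\beta$, and \eqref{eq:two} would contradict $R\ge0$. Thus $\Lambda=\alpha$, and \eqref{eq:tight} holds.

When $\theta=0$, the equations at $(s_q,s_q)$ say that $d-\alpha$ is a critical value of $y+d\,g(y,y)$. By \eqref{eq:g}, this function equals $1/g+(d-1)g$ with $y=1/g-g$, so its only critical value is $2\beta$. Therefore $V=0$ when $\theta=0$. The analytic function $V-\theta\tau^3$ vanishes both at $h=0$ and at $\theta=0$, so it is $O(h\theta)$. This proves \eqref{eq:expansion}. Left-continuity follows from analyticity at non-integer $d$, and from \eqref{eq:expansion} at integer $d$.
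\hfill$\qed$

{\bf Proof of Theorem \ref{th:main}:}
The expansion is part of Lemma~\ref{lm:dual}. The upper and lower bounds are proved in Theorems~\ref{th:structure} and~\ref{th:design} below.
\hfill$\qed$

\section{Optimal Topologies}\label{sec:structure}

This section proves the upper bound and shows that a graph can come close to it in only one way. Write $d_u$ for the degree of a vertex $u$, and $j_u$ for the number of its neighbors of degree $p$. Let $J$ be an integer nearest to $j$. Call an edge {\em improper} if the degrees of its ends do not form a proper pair.

\begin{theorem}\label{th:structure}
Let $d\ge d_0$, and let $\bbb G$ run through a sequence of simple graphs with $n\to\infty$ and $2m/n\to d$. Then $\limsup a(\bbb G)\le\Lambda-c\rho\, d^{-5/2}$. If $\liminf a(\bbb G)\ge\Lambda-\varepsilon$ with $\varepsilon\in[0,1]$, then
\begin{enumerate}
\item[(1)] at most $(C\varepsilon d^{3/2}+o(1))n$ edges are improper;
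\item[(2)] at most $(C\varepsilon d^{1/2}+o(1))n$ vertices have degree outside $\{k,k+1\}$;
\item[(3)] $\sum_{u:\,d_u=q}|j_u-J|\le(C\varepsilon d^{5/2}+o(1))n$.
\end{enumerate}
\end{theorem}

No assumption is made on the maximum degree or on short cycles. By the lower bound in Theorem~\ref{th:main}, maximizers satisfy the hypothesis with $\varepsilon=C\rho\, d^{-5/2}$, which gives the following description.

\begin{corollary}\label{cor:structure}
Let $d\ge d_0$ and $2m/n\to d$. In any graph of maximal algebraic connectivity, the fraction of vertices with degree outside $\{k,k+1\}$ and the fraction of improper edges are both at most $C\rho/d^2+o(1)$. If $j$ is an integer, then all but $o(n)$ vertices either have degree $p$ and only neighbors of degree $q$, or have degree $q$ and exactly $j$ neighbors of degree $p$.
\end{corollary}

To apply Lemma~\ref{lm:dual}, we attach a state to each vertex of moderate degree. The next lemma does this using Green functions of balls. It allows parallel edges, which are counted with multiplicity in sums over neighbors.

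\begin{lemma}\label{lm:labels}
Fix $\Delta,\eta>0$. Let $\bbb G$ be a loopless multigraph whose order $n$ is sufficiently large in terms of $\Delta$ and $\eta$, and let $U=\{u:d_u\le\Delta\}$. Then there are numbers $x_u>0$, $u\in U$, such that for every $u\in U$,
\[
d_u-x_u-\sum_{v\in U,\,v\sim u}g(x_u,x_v)\ge a(\bbb G)-\eta.
\]
\end{lemma}

{\bf Proof of Lemma \ref{lm:labels}:}
Write $a=a(\bbb G)$. Since $L\succeq a(I-\1\1^\top/n)$, the principal submatrix on any vertex set $X$ satisfies
\begin{equation}\label{eq:local}
L[X]\succeq a(1-|X|/n)I.
\end{equation}
We may assume that $U$ is nonempty, and then \eqref{eq:local} gives $a\le2\Delta$. Put $K=2\Delta+\eta$ and $Y_X=L[X]-(a-\frac\eta2)I$. If $X\subseteq U$ and $|X|\le\eta n/(8\Delta)$, then $\frac\eta4I\preceq Y_X\preceq KI$. Hence
\[
\Gamma^X:=Y_X^{-1}=\frac1K\sum_{i\ge0}(I-Y_X/K)^i.
\]
Every term is entrywise nonnegative and increases with $X$.

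Let $u,v\in X$ be adjacent. The inverse of the block of $\Gamma^X$ on $\{u,v\}$ is a Schur complement of $Y_X$. Its off-diagonal entry is at most $-1$, because $\Gamma^{X\setminus\{u,v\}}$ is nonnegative. Thus $\Gamma^X_{uv}\ge\Gamma^X_{uu}\Gamma^X_{vv}-(\Gamma^X_{uv})^2$, that is,
\begin{equation}\label{eq:edge}
\Gamma^X_{uv}\ge\psi(\Gamma^X_{uu}\Gamma^X_{vv}).
\end{equation}

Let $B_\ell(u)$ be the ball of radius $\ell$ in the graph induced on $U$, and set $z_u=\Gamma^{B_\ell(u)}_{uu}\ge1/K$. Take $X=B_{\ell+1}(u)$. The series for $\Gamma^X_{uu}$ and $z_u$ agree for $i\le\ell$, and the remaining terms total at most $\frac4\eta(1-\frac\eta{4K})^\ell$. We can therefore fix $\ell$, depending only on $\Delta$ and $\eta$, so that
\[
z_u\le\Gamma^X_{uu}\le\big(1+\tfrac\eta{2K}\big)z_u.
\]
For large $n$, all these balls meet the size restriction. Moreover, $\Gamma^X_{vv}\ge z_v$ for each neighbor $v\in U$ of $u$. The $(u,u)$ entry of $Y_X\Gamma^X=I$ and \eqref{eq:edge} now give
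\[
(d_u-a+\tfrac\eta2)\Gamma^X_{uu}\ge1+\sum_{v\in U,\,v\sim u}\psi(z_uz_v).
\]
The left side is at most $(d_u-a+\eta)z_u$. Divide by $z_u$ and put $x_u=1/z_u$.
\hfill$\qed$

{\bf Proof of Theorem \ref{th:structure}:}
Suppose that $\liminf a(\bbb G)\ge\Lambda-\varepsilon$, allowing any $\varepsilon\in[-1,1]$ for now. Apply Lemma~\ref{lm:labels} with $\Delta=d+4\beta$ and with $\eta\to0$ slowly. For some $\varepsilon_n\to\varepsilon$ and all $u\in U$,
\[
t_u:=d_u-\Lambda-x_u-\sum_{v\in U,\,v\sim u}g(x_u,x_v)\ge-\varepsilon_n.
\]
This forces $d_u\ge d-4\beta$ and $x_u\le7\beta$, so $s_u=(d_u,x_u)$ is a state. Write $w_u=w(s_u)$.

For an edge $e=uv$ inside $U$, put $R_e=R(s_u,s_v)$. For any other edge, let $R_e$ be the sum of $\phi(s_u)$ over its ends in $U$ and $1-d/d_u$ over its ends outside $U$. In the latter case $R_e\ge1/\beta$, by \eqref{eq:philow} and the choice of $\Delta$. Summing over all edges gives
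\begin{equation}\label{eq:master}
\sum_eR_e+\sum_{u\in U}w_u(t_u+\varepsilon_n)=2m-dn+\varepsilon_n\sum_{u\in U}w_u.
\end{equation}
Every term on the left is nonnegative, and $|U|\ge n-2m/\Delta$ is a positive fraction of $n$. Hence $\varepsilon\ge0$. Applied to subsequences, this shows that $\limsup a(\bbb G)\le\Lambda$. For $\varepsilon\ge0$, \eqref{eq:master} gives
\begin{equation}\label{eq:budget}
\sum_eR_e+\sum_{u\in U}|t_u|\le(C\varepsilon+o(1))n.
\end{equation}
Each improper edge has $R_e\ge c\beta^{-3}$, which proves (1). A vertex with degree outside $\{p,q\}$ meets at least $d/2$ improper edges, which proves (2).

For (3), by \eqref{eq:budget} it suffices to show that each vertex $u$ of degree $q$ satisfies
\begin{equation}\label{eq:ju}
|j_u-J|\le C\beta^2|t_u|+C\beta^5\sum_{e\ni u}R_e.
\end{equation}
For $d_v\in\{p,q\}$, put $\zeta_v=|x_v-y_{d_v}|$. If $u$ meets an improper edge, or if $\zeta>1$ at $u$ or at a neighbor, then $\sum_{e\ni u}R_e\ge c\beta^{-3}$. In that case \eqref{eq:ju} follows from $|j_u-J|\le q$.

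Otherwise, subtract $F_q(y_q,y_p)-\Lambda=0$ from $t_u$. By \eqref{eq:gexp}, both partial derivatives of $g$ are $O(\beta^{-2})$ in the relevant range, and $|g(y_q,y_p)-g(y_q,y_q)|\ge\frac14\beta^{-2}$. Therefore
\[
|j_u-j|\le C\beta^2|t_u|+C\beta^2\,\frac1q\sum_{v\sim u}(\zeta_u+\zeta_v).
\]
We may assume $j_u\ne J$. Then $|j_u-J|\le2|j_u-j|\le4|j_u-j|^2$. If the first term on the right of the display is the larger one, \eqref{eq:ju} is immediate. If the second is larger, square it and use Cauchy--Schwarz and \eqref{eq:dual}. This proves (3).

It remains to sharpen the upper bound. Pass to a subsequence on which $a(\bbb G)$ tends to its limit superior $\Lambda-\varepsilon$. We may assume $\varepsilon\le1$. Let $b$ be the number of improper edges, and let $n_r$ count the vertices of degree $r$. Then
\[
n_p+n_q=n+O(b/d),\quad pn_p+qn_q=2m+O(b).
\]
Up to errors $O(b)+o(n)$, it follows that $n_p=\theta n$ and $n_q=\tau n$. Counting the edges between the two classes gives
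\[
\sum_{u:\,d_u=q}j_u=pn_p+O(b)=jn_q+O(db)+o(n).
\]
By (1) and (3), $\rho\tau n\le(C\varepsilon d^{5/2}+o(1))n$. Hence $\varepsilon\ge c\rho\, d^{-5/2}$.
\hfill$\qed$

\section{Minimal Laplacian Energy Design}\label{sec:design}

We now turn to the construction. The arrangement of the degrees cannot be left to chance. For non-integer $d$, a uniformly random almost regular graph contains, with probability tending to one, balls of the $k$-regular tree of any fixed radius. By \eqref{eq:local}, its algebraic connectivity is then at most $k-2\sqrt{k-1}+o(1)$, so the edges beyond $kn/2$ bring no gain.

\begin{theorem}\label{th:design}
Let $d\ge d_0$ and $2m/n\to d$. There are almost regular simple graphs with exactly $n$ vertices and $m$ edges whose algebraic connectivity is at least $\Lambda-C\rho\, d^{-5/2}-o(1)$.
\end{theorem}

We begin with a multigraph having the pattern found in Corollary~\ref{cor:structure}.

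\textit{Algorithm 1:} Given $d$ and a multiple $N$ of $2p$, start with $N$ vertices and set $\xi=j-\lfloor j\rfloor$.
\begin{enumerate}
\item[(1)] Take $q$ partitions of these vertices. In $\lfloor j\rfloor$ of them, every block has size $p$. If $\xi>0$, one further partition has $2\lfloor\xi N/(2p)\rfloor$ blocks of size $p$ and pairs up the other vertices. The remaining partitions consist of pairs.
\item[(2)] Turn each pair into an edge. For each block of size $p$, add a new vertex adjacent to its members.
\item[(3)] Among all such choices, keep one with the largest algebraic connectivity.
\end{enumerate}

The output is loopless, its degrees lie in $\{p,q\}$, and its average degree tends to $d$ as $N\to\infty$.

\begin{lemma}\label{lm:alg}
For all sufficiently large $d$, the algebraic connectivity of the output of Algorithm 1 has limit inferior at least $\Lambda-C\rho\, d^{-5/2}$ as $N\to\infty$.
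\end{lemma}

The proofs rely on two known results, due to Marcus, Spielman and Srivastava and to Bordenave and Collins.

\begin{lemma}\label{lm:MSS}
(Theorems 2.7, 3.4 and 4.1 in \cite{MSS})
Let $B_1,\ldots,B_q$ be real symmetric $N\times N$ matrices, with compressions $\hat B_i$ to $\1^\perp$. Let $y>0$. Suppose that $t_i>\lambda_{\max}(\hat B_i)$ and $\frac1{N-1}\operatorname{tr}(t_iI-\hat B_i)^{-1}\le1/y$ for all $i$. Then there are permutation matrices $P_i$ such that the compression of $\sum_iP_iB_iP_i^\top$ to $\1^\perp$ has no eigenvalue above $y+\sum_i(t_i-y)$.
\end{lemma}

This form follows by extending each $\hat B_i$ with a large eigenvalue on $\1$ and applying the cited theorems to the second largest eigenvalue.

An $M$-lift of a multigraph replaces each vertex by $M$ copies and each edge by a perfect matching between the corresponding copies. In a random lift, these matchings are uniform and independent.

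\begin{lemma}\label{lm:BC}
(Special case of the main theorem in \cite{BC})
Let $\bbb H$ be a fixed connected loopless multigraph whose universal covering tree has Laplacian spectrum in $[\gamma,\infty)$, and let $\eta>0$. With probability tending to one as $M\to\infty$, every Laplacian eigenvalue of a random $M$-lift, apart from those inherited from $\bbb H$, is at least $\gamma-\eta$.
\end{lemma}

{\bf Proof of Lemma \ref{lm:alg}:}
Associate with the $i$th partition a block diagonal matrix $B_i$. On a pair, its block is the adjacency matrix of an edge. On a set of size $p$, its block is $\1\1^\top/(p-\Lambda)$. For $\alpha\le\Lambda$, the Schur complement of $L-\alpha I$ onto the original $N$ vertices is at least $(q-\alpha)I-\sum_iB_i$. If the latter is nonnegative on $\1^\perp$, then $L-\alpha I$ has at most one negative eigenvalue, and the algebraic connectivity is at least $\alpha$.

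The normalized trace of $(tI-B_i)^{-1}$, for a partition into pairs and into sets of size $p$ respectively, is
\[
G_q(t)=\frac t{t^2-1},\quad G_p(t)=\frac1t+\frac1p\Big(\frac1{t-b}-\frac1t\Big),
\]
where $b=p/(p-\Lambda)=\beta/2+O(1)$. For $r\in\{q,p\}$, put $T_r=y_q+g(y_q,y_r)=1/g(y_r,y_q)$. Then $G_q(T_q)=1/y_q$. By \eqref{eq:tight}, $p-\Lambda-p/T_p=y_p$. Hence, with $\psi=\psi(1/(y_py_q))$,
\[
G_p(T_p)=\frac1{T_p}+\frac1{T_p^2\,y_p}=y_p(\psi+\psi^2)=\frac1{y_q}.
\]

For the mixed partition, the normalized trace tends to $G=(1-\xi)G_q+\xi G_p$. We have $T_p-T_q=O(\beta^{-2})$. For $t=\beta+O(1)$, both derivatives have the same expansion
\[
G_r'(t)=-t^{-2}-3\beta^{-4}+O(\beta^{-5}).
\]
Let $\bar T=(1-\xi)T_q+\xi T_p$. By the mean value theorem, there are $t,t'$ between $T_q$ and $T_p$ with
\begin{align*}
G(\bar T)-1/y_q&=\xi(1-\xi)(T_p-T_q)[G_q'(t)-G_p'(t')]\\
&=O(\rho\beta^{-7}).
\end{align*}
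Since $G'\le-\frac12\beta^{-2}$ nearby, $G(\bar T+C\rho\beta^{-5})\le1/y_q$.

By eigenvalue interlacing, compression to $\1^\perp$ does not change these limits. After an arbitrarily small increase of each evaluation point, Lemma~\ref{lm:MSS} applies with $y=y_q$ for all large $N$. Up to that increase, it bounds $\sum_iP_iB_iP_i^\top$ on $\1^\perp$ by
\[
y_q+(q-j)g(y_q,y_q)+j\,g(y_q,y_p)+C\rho\beta^{-5}.
\]
By \eqref{eq:tight}, this equals $q-\Lambda+C\rho\beta^{-5}$. Conjugation by $P_i$ only relabels the $i$th partition, so the lemma follows.
\hfill$\qed$

{\bf Proof of Theorem \ref{th:design}:}
Put $\gamma=\Lambda-C\rho\, d^{-5/2}$ and $K=\lceil d\rceil$, and fix $\eta\in(0,1)$. Both $\Lambda$ and $\rho$ are left-continuous. Apply Lemma~\ref{lm:alg} at a value in $(K-1,d)$ close to $d$, with $N$ large. This gives a fixed multigraph $\bbb H$ with degrees in $\{K-1,K\}$, average degree strictly below $d$, and $a(\bbb H)\ge\gamma-\eta$. We take $\bbb H$ large enough for Lemma~\ref{lm:labels} with $\Delta=K$.

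{\bf Step 1: Removing parallel edges.} Pull the numbers $x_u$ of Lemma~\ref{lm:labels} back to the universal covering tree, and choose a root. Define $F=1$ at the root, and $F(v)=F(u)g(x_u,x_v)$ for each child $v$ of $u$. By \eqref{eq:g}, every vertex of the tree satisfies
\[
\sum_{v\sim u}\frac{F(v)}{F(u)}\le x_u+\sum_{v\sim u}g(x_u,x_v)\le d_u-\gamma+2\eta.
\]
Summing the inequality $2|f_uf_v|\le f_u^2\frac{F(v)}{F(u)}+f_v^2\frac{F(u)}{F(v)}$ over edges shows that the Laplacian of the tree is at least $\gamma-2\eta$.

Take a random $M$-lift with $M=\lfloor n/|\bbb H|\rfloor$. It is simple with probability bounded away from zero, since $\nu$ independent permutations pairwise disagree everywhere with probability tending to $e^{-\nu(\nu-1)/2}$ \cite{EK}. Its expected number of cycles of each fixed length is bounded. Fix an integer $\ell$ with $2K/\ell^2\le\eta$. By Lemma~\ref{lm:BC}, for all large $n$ there is a simple lift $\bbb G_0$ with $a(\bbb G_0)\ge\gamma-3\eta$, in which all but $o(n)$ balls of radius $\ell$ induce trees.

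{\bf Step 2: Reaching $n$ vertices.} We attach the missing vertices at widely separated places, in the spirit of \cite{Alon}. Add $n-M|\bbb H|<|\bbb H|$ new isolated vertices. Let $Z$ denote the current set of vertices within distance $\ell$ of a new vertex. While some $u\in Z$ has degree below $K$, join it to a vertex of degree $K-1$ that is at distance more than $3\ell$ from the new vertices and whose ball of radius $\ell$ induces a tree.

Each such step keeps the graph induced on $Z$ a forest. Since degrees never exceed $K$, the number of steps is bounded independently of $n$. A positive fraction of the vertices of $\bbb G_0$ have degree $K-1$, so a suitable vertex is always available. Call the result $\bbb G_1$, and its Laplacian $L$. A forest of maximum degree at most $K$ has adjacency norm at most $2\sqrt{K-1}$. Hence, by \eqref{eq:expansion},
\[
L[Z]\succeq(K-2\sqrt{K-1})I\succeq\gamma I.
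\]

We combine the two bounds by the standard localization identity \cite{CFKS}. Let $\varphi_u=\frac\pi2\min\{1,D_u/\ell\}$, where $D_u$ is the distance from $u$ to the new vertices. For a vector $f$, put $f^{(1)}_u=f_u\sin\varphi_u$ and $f^{(2)}_u=f_u\cos\varphi_u$. Then
\begin{multline*}
f^\top Lf=\sum_{i=1}^2f^{(i)\top}Lf^{(i)}\\
-2\sum_{uv\text{ edge}}f_uf_v\big(1-\cos(\varphi_u-\varphi_v)\big).
\end{multline*}
The last term has absolute value at most $2K\|f\|^2/\ell^2$. The vector $f^{(2)}$ is supported in $Z$, and $f^{(1)}$ vanishes on the new vertices. Since $\bbb G_1$ contains $\bbb G_0$, we obtain $f^\top Lf\ge(\gamma-4\eta)\|f\|^2$ whenever $f^{(1)}\perp\1$. This is a single linear condition, so $a(\bbb G_1)\ge\gamma-4\eta$.

{\bf Step 3: Reaching $m$ edges.} For large $n$, the almost regular graph $\bbb G_1$ has fewer than $m$ edges, and adding edges cannot lower its algebraic connectivity. By Dirac's theorem, the complement of $\bbb G_1$ has a matching on the vertices of degree $K-1$ that misses at most one of them. Add its edges one at a time. If a vertex of degree $K-1$ remains, join it to any non-neighbor. Then continue with a matching on the vertices of degree $K$. Stop as soon as there are $m$ edges, which must happen because $2m/n<K+\frac12$.

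The graph stays simple and almost regular throughout. Since $\eta$ was arbitrary, the theorem follows.
\hfill$\qed$

\section{Conclusion}

For every sufficiently large fixed average degree $d$, minimal Laplacian energy graphs asymptotically attain the maximal algebraic connectivity up to $O(d^{-5/2})$. When $j$ is an integer, they attain its limit exactly, and the degree pattern of every maximizer is determined up to $o(n)$ vertices.

Three questions remain. When $j$ is not an integer, we have found the order of the gap below $\Lambda(d)$, but have not shown that $a_{\max}-a_E$ tends to zero. The constant $d_0$, which must exceed $14$, is not computed. Finally, Algorithm 1 is an exhaustive search, and an efficient version would be of practical interest.

\end{document}
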